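\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\nb}{{\bar n}}

\title{\LARGE\bf Minimal-order filters for robust feedback stabilization of open quantum systems under QND measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Amini showed that one of the $M$ common eigenspaces of a diffusive quantum non-demolition (QND) measurement can be exponentially stabilized by a filter with $M-1$ real variables, under sufficient conditions on the parameter errors. This paper reduces $M-1$ to two and finds the exact conditions. We consider finite-dimensional systems with unknown constant parameters in a compact set, under a necessary algebraic condition on the control Hamiltonian. Filters are time-invariant and have Lipschitz coefficients. Let $\bA$ and $\bB$ be the sets of possible mean outputs in the target and in the other eigenspaces. A robust, exponentially stabilizing filter exists if and only if $\bA\cap\bB=\emptyset$. Two variables then give exponential convergence both almost surely and in mean. One variable achieves this if and only if $\conv\bA\cap\conv\bB=\emptyset$. With at least two channels, one variable achieves almost sure exponential stability if and only if $(\conv\bA)\cap\bB=\emptyset$. We also give sufficient conditions for parameters that are uniformly continuous functions of time.
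\end{abstract}

\section{Introduction}
The state of a continuously monitored open quantum system, conditioned on the measurement record, obeys a stochastic master equation~\cite{Bel,BG}. Under a QND measurement it converges to a randomly selected common eigenspace of the measurement operators~\cite{BP}. Feedback through the Hamiltonian can force the selection of a prescribed eigenspace~\cite{vHSM,MvH,LAM19}. The feedback in these works depends on the conditional state. For an $N$-level system, the controller must therefore know the model and integrate $N^2-1$ equations in real time.

Both requirements have been relaxed. Robustness to wrong parameters was proved for spin systems in~\cite{LAM21}. Cardona, Sarlette and Rouchon~\cite{CSR} proposed to estimate only the populations of the $M$ eigenspaces. Liang and Amini~\cite[Theorem 4.2]{LA} proved that such a filter, which has order $M-1$, stabilizes the target exponentially almost surely. They assume a rank condition, an inefficient detector, and several inequalities between the true and estimated parameters. Later work treats additional perturbations~\cite{LOT} and projection filters~\cite{AMR}; see the review~\cite{Rev}.

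Two recent papers are closest to this one. Liang and Dong~\cite{LD} extend the filter of order $M-1$ to time-varying perturbations. Their assumption A7 places the nominal output of the target outside the convex hull of the other outputs. Franceschetti and Ticozzi~\cite{FT} note that $M$ may be exponential in the number of subsystems, and replace the filter by a moving average of the record. They treat extremal eigenspaces and support the moving-average controller by simulations, without a convergence proof.

This paper determines how small the filter can be and how much uncertainty it can tolerate. Let the model be constant and unknown in a compact set, and assume that the dynamics has no invariant subspace orthogonal to the target that persists under all controls. Let $\bA\subset\R^m$ be the set of possible drifts of the $m$-channel record in the target, and $\bB$ the corresponding set for the other eigenspaces. For time-invariant Lipschitz filters (Definition~\ref{def:filter}), Theorem~\ref{thm:main} gives the following necessary and sufficient conditions.
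\begin{center}
\begin{tabular}{lll}
Order & Exponential convergence & Condition\\ \hline
arbitrary & almost sure & $\bA\cap\bB=\emptyset$\\
two & almost sure and in mean & $\bA\cap\bB=\emptyset$\\
one ($m\ge2$) & almost sure & $(\conv\bA)\cap\bB=\emptyset$\\
one & almost sure and in mean & $\conv\bA\cap\conv\bB=\emptyset$
\end{tabular}
\end{center}
Thus the order does not grow with $N$, $M$ or $m$, even for non-extremal targets. When the gains of the channels are only known to lie in intervals, the first three conditions coincide. Our filters allow perfect detectors and arbitrarily small control amplitudes. Their almost sure rate is the exact rate of open-loop state reduction.

Theorem~\ref{thm:time} extends the constructions to uniformly continuous time-varying parameters, under stronger hypotheses that still allow non-extremal targets. All our perturbations preserve every eigenspace. The perturbations of~\cite{LD} may be merely measurable and may couple different eigenspaces, and that generality is not covered here.

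Several ingredients are known. Switching the control off near the target and counting the attempts goes back to~\cite{MvH}. The description of the open-loop record as a mixture is taken from~\cite{BP}. Invariant-subspace conditions of our type appear in~\cite{TV,LD}. Our simplest filter is a smooth version of Page's cumulative sum test~\cite{Page}, and the planar filter for constant parameters uses the concentration of Gibbs densities~\cite{Hwang}.

\smallskip
Section~\ref{sec:model} introduces the model and the stability notions. Section~\ref{sec:general} proves a general stabilization theorem whose hypotheses on the filter involve only classical diffusions. Section~\ref{sec:main} contains the main results, the constructions and the lower bounds. Section~\ref{sec:ex} revisits the three-qubit example of~\cite{LA}, and Section~\ref{sec:conc} concludes. Two lemmas on scalar diffusions are proved in the appendix.

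\smallskip
\textbf{Notations.} We write $[m]=\{1,\dots,m\}$, $\mathbf I$ for the identity, $\ran$ for the range of an operator and $\conv$ for the convex hull. The Euclidean norm and scalar product are $|\cdot|$ and $a\cdot b$. The expectation of $\xi\mathbf 1_G$ is written $\EE[\xi;G]$. The letter $C$ denotes a finite constant that may change from line to line.

\section{Stochastic dynamical model}\label{sec:model}
Let $\mathcal H=\bigoplus_{n=1}^M\mathcal H_n$ have dimension $N$, with $M\geq2$ and orthogonal projections $P_n\ne0$. The target is $\mathcal H_\nb$, and $\mathcal S$ is the set of density matrices. A \emph{model} is a tuple $\theta=(H_0,H_1,(L_k)_{k\in[m]},(F_j)_{j\in[m']})$ of operators such that
\begin{itemize}
\item the free and control Hamiltonians $H_0$ and $H_1$ are Hermitian;
\item the measurement operators are $L_k=\sum_nl_{k,n}P_n$ with $l_{k,n}\in\mathbb C$;
\item $H_0$ and the unmonitored noise operators $F_j$ commute with every $P_n$.
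\end{itemize}
The model of~\cite{LA} is recovered by taking $\sqrt{\eta_k\gamma_k}L_k$ as measurement operators and $F_k=\sqrt{(1-\eta_k)\gamma_k}L_k$. Define
\begin{align*}
K_u&=-i(H_0+uH_1)-\tfrac12\textstyle\sum_kL_k^*L_k-\tfrac12\sum_jF_j^*F_j,\\
\mathcal L^u(\rho)&=K_u\rho+\rho K_u^*+\textstyle\sum_kL_k\rho L_k^*+\sum_jF_j\rho F_j^*.
\end{align*}
The population of $\mathcal H_n$ is $p_n=\Tr(P_n\rho)$, and its \emph{signal} is $a_n=(2\,\mathrm{Re}\,l_{k,n})_{k\in[m]}\in\R^m$. The state and the record satisfy
\begin{equation}\label{eq:sme}
\begin{split}
d\rho_t&=\mathcal L^{u_t}(\rho_t)dt+\sum_k\big(L_k\rho_t+\rho_tL_k^*-\Tr((L_k+L_k^*)\rho_t)\rho_t\big)dW_k,\\
dY&=\sum_np_n(t)a_n\,dt+dW,
\end{split}
\end{equation}
where $W$ is an $m$-dimensional Wiener process under $\PP$. The control $u$ is a bounded, progressively measurable functional of $Y$.

The model is unknown in a non-empty compact set $\Theta$. It is constant unless we speak of a path $\theta(\cdot)$, which is always deterministic and continuous. Put
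\[
\bA=\{a_\nb(\theta):\theta\in\Theta\},\qquad \bB_n=\{a_n(\theta):\theta\in\Theta\},\qquad \bB=\bigcup_{n\ne\nb}\bB_n .
\]
We use one of the following assumptions, each required for all $\theta\in\Theta$.
\begin{itemize}
\item[\textbf{H1}:] No non-zero subspace of $\mathcal H_\nb^\perp$ is invariant under $H_1$, $K_0$, all $L_k$ and all $F_j$.
\item[\textbf{H1'}:] No non-zero subspace of $\mathcal H_\nb^\perp$ is invariant under $H_1$ and all $L_k$.
\end{itemize}
Assumption \textbf{H1} is necessary, since a state supported on such a subspace stays there under every control. Clearly \textbf{H1'} implies \textbf{H1}. For positive gains, the rank condition of~\cite{LA} implies \textbf{H1'}: the orthogonal complement of the subspace contains $\mathcal H_\nb$ and is invariant under $H_1$ and the $L_k^*$, so that condition forces it to be $\mathcal H$.

\subsection{Preliminary notions: filters and stochastic stability}
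\begin{definition}\label{def:filter}
A \emph{filter of order $d$} is a system
\[
dx_t=f(x_t)dt+g(x_t)dY_t,\qquad u_t=u(x_t),\qquad x_0\in\mathcal X .
\]
Here $f:\R^d\to\R^d$ and $g:\R^d\to\R^{d\times m}$ are Lipschitz, $u$ is bounded and H\"older continuous, and all three vanish at $0$. The set $\mathcal X\subset\R^d\setminus\{0\}$ is bounded, almost surely invariant, and has $0$ in its closure.
\end{definition}
The simplified filter of~\cite{LA} is of this form with $d=M-1$, after moving the target vertex of the open simplex to the origin.

Set $E(\rho)=\sqrt{1-\Tr(P_\nb\rho)}$ and $\mathbf d_t=E(\rho_t)+|x_t|$. By~\cite[Lemma 2.4]{LA}, the distance $\|\rho-P_\nb\rho P_\nb\|$ lies between positive multiples of $E(\rho)^2$ and $E(\rho)$.

\begin{definition}
A filter \emph{stabilizes} $\theta$ if both of the following hold.
\begin{enumerate}
\item For all $\varepsilon,r>0$, we have $\PP(\mathbf d_t<r\ \forall t\geq 0)\ge1-\varepsilon$ whenever $\mathbf d_0$ is small enough.
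\item For all $(\rho_0,x_0)\in\mathcal S\times\mathcal X$, the sample Lyapunov exponent $\limsup_{t\to\infty}\frac1t\log\mathbf d_t$ is almost surely negative.
\end{enumerate}
It \emph{strongly stabilizes} $\theta$ if, in addition, there is $c>0$ such that $\limsup_{t\to\infty}\frac1t\log\EE\,\mathbf d_t\le-c$ for all $(\rho_0,x_0)$. A filter (strongly) stabilizes $\Theta$ if it does so for every $\theta\in\Theta$.
\end{definition}

\subsection{Linear form and open-loop dynamics}
We work on the path space of $Y$, with its natural filtration $(\mathcal F_t)$. For a deterministic signal $a$, let $\QQ^a$ be the law under which $Y-\int a\,dt$ is a Wiener process, and let $\EE^a$ be its expectation. On $\mathcal F_t$, its density with respect to $\QQ^0$ is
\[
\Lambda^a_t=\exp\Big(\int_0^ta\cdot dY-\frac12\int_0^t|a|^2ds\Big).
\]
We use the standard linear form of~\eqref{eq:sme}, see~\cite{BG}. If
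\begin{equation}\label{eq:lin}
d\sigma_t=\mathcal L^{u_t}(\sigma_t)dt+\sum_k(L_k\sigma_t+\sigma_tL_k^*)dY_k,\qquad\sigma_0=\rho_0,
\end{equation}
then $\rho_t=\sigma_t/\Tr\,\sigma_t$ and $d\PP=\Tr\,\sigma_t\,d\QQ^0$ on $\mathcal F_t$. All these measures are equivalent on each $\mathcal F_t$. The flow of~\eqref{eq:lin} preserves positivity, and variation of constants gives
\begin{equation}\label{eq:S}
\sigma_t\ge S_t\rho_0S_t^*,\qquad dS_t=K_{u_t}S_tdt+\sum_kL_kS_tdY_k,\quad S_0=\mathbf I .
\end{equation}
Since $S_t$ is invertible, $\rho_0>0$ implies $\rho_t>0$.

\begin{lemma}\label{lem:mix}
Let $\pi_n=\Tr(P_n\sigma)/\Lambda^{a_n}$ and $Z_n=\Tr\,\sigma/\Lambda^{a_n}$. Then $\EE[p_n(t)\xi]=\EE^{a_n}[\pi_n(t)\xi]$ for bounded $\mathcal F_t$-measurable $\xi$, and $\pi_n$ is absolutely continuous with
\begin{equation}\label{eq:pi}
|\dot\pi_n|\le2|u|\,\|H_1\|\sqrt{\pi_nZ_n}.
\end{equation}
If $u=0$ before a stopping time $\tau$, then $\Tr(P_n\sigma_t)=p_n(0)\Lambda_t^{a_n}$ for $t\le\tau$, and
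\begin{equation}\label{eq:mix}
\EE[p_n(t)\xi;\tau>t]=p_n(0)\,\EE^{a_n}[\xi;\tau>t].
\end{equation}
In that case $\PP$ and $\sum_np_n(0)\QQ^{a_n}$ give the same law to $\tau$ and agree on the measurable subsets of $\{\tau=\infty\}$.
\end{lemma}
\begin{proof}
The first identity is a change of measure. Since $P_n$ commutes with $H_0$, $L_k$ and $F_j$,
\[
d\,\Tr(P_n\sigma)=-iu\,\Tr(P_n[H_1,\sigma])dt+\Tr(P_n\sigma)\,a_n\cdot dY .
\]
Hence $\dot\pi_n=-iu\,\Tr(P_n[H_1,\sigma])/\Lambda^{a_n}$, and the Cauchy--Schwarz inequality gives~\eqref{eq:pi}. Before $\tau$ the function $\pi_n$ is constant, which gives~\eqref{eq:mix}. For the last assertions, sum~\eqref{eq:mix} over $n$, let $t\to\infty$, and use a monotone class argument.
\end{proof}

For a path $\theta(\cdot)$, define
\[
\lambda(\theta)=\frac14\min_{n\ne\nb}\,\liminf_{t\to\infty}\frac1t\int_0^t|a_n-a_\nb|^2ds .
\]
For a constant model, this is the open-loop decay rate of $E(\rho_t)$ on the trajectories that start from a full-rank state and select the target; compare~\cite{BP}. In the normalization of~\cite{LA} it equals $\min_{n\neq\nb}\sum_k\eta_k\gamma_k(\mathrm{Re}\,l_{k,n}-\mathrm{Re}\,l_{k,\nb})^2$.

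\section{Feedback stabilization toward the target subspace}\label{sec:general}
Our filters consist of a score $z$, which measures the confidence that the system is in the target, and at most one auxiliary variable $\varphi$. Let $J$ be a point, a compact interval or a circle. For $X=(z,\varphi)\in[-3,\infty)\times J$, consider
\begin{equation}\label{eq:filter}
\begin{split}
dz&=\zeta(z)\big(\beta(X)dt+h(X)\cdot dY\big)+(1-\zeta(z))dt,\\
d\varphi&=f_J(\varphi)dt+g_J(\varphi)\cdot dY,\qquad u_t=u(z_t).
\end{split}
\end{equation}
All functions are smooth and bounded, with bounded first derivatives, and
\begin{itemize}
\item $|h|=1$;
\item $\zeta=0$ on $(-\infty,-3]$, $\zeta>0$ elsewhere, and $\zeta=1$ on $[-2,\infty)$;
\item $u=\bar u$ on $(-\infty,-1]$, $u=0$ on $[0,\infty)$, and $0\le u\le\bar u$, where $\bar u>0$ is arbitrary;
\item if $J$ is an interval, then $g_J=0$ and $f_J$ points inward near its endpoints.
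\end{itemize}
The state space is invariant, and $z$ cannot stay at $-3$ during a time interval.

For $\kappa\ge1$, put $x=e^{-\kappa z}$ if $J$ is a point, and $x=e^{-\kappa z}(\cos\omega\varphi,\sin\omega\varphi)$ otherwise. Here $\omega$ is chosen so that $\omega\varphi$ covers a quarter turn if $J$ is an interval and one full turn if $J$ is a circle. By It\^o's formula, every coefficient of the equation for $x$ is $e^{-\kappa z}$ times a bounded function of $X$ with bounded first derivatives. Since $|\partial X/\partial x|\le C/|x|$, these coefficients are Lipschitz in $x$ and vanish at $0$. The feedback is Lipschitz and vanishes near $0$. After Lipschitz extension, \eqref{eq:filter} is therefore a filter of order one or two.

Let $\mathscr P$ be a set of paths in $\Theta$ that is invariant under time shifts and compact for locally uniform convergence. The constant paths form such a set. Define
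\[
\tau=\inf\{t\geq 0:z_t\le0\},\qquad \mathscr L_aw=(f_J+g_J\cdot a)w'+\tfrac12|g_J|^2w'' .
\]
A \emph{corrector} is a $\mathcal C^1$, piecewise $\mathcal C^2$ function $w$ on $J$. Inequalities involving $w''$ are required for both one-sided values. In the next assumptions, the constant $c>0$ and a bound on $|w|+|w'|$ must be uniform over $\mathscr P$.
\begin{itemize}
\item[\textbf{H2}:] Each path has a corrector with $\beta+h\cdot a+\mathscr L_aw\ge c$ on $\{z\ge0\}$ for all values $a$ of $a_\nb(\cdot)$.
\item[\textbf{H3}:] For each path, each $n\ne\nb$ and each $X_0$, $\QQ^{a_n}(\tau<\infty)=1$.
\item[\textbf{H3'}:] For each path and each $n\neq\nb$, there is a corrector with $\beta+h\cdot a+\mathscr L_aw\le-c$ on $\{z\ge0\}$ for all values $a$ of $a_n(\cdot)$.
\end{itemize}

\begin{theorem}\label{thm:general}
Let $\bA\cap\bB=\emptyset$. Assume \emph{\textbf{H1'}}, or assume \emph{\textbf{H1}} and that all paths in $\mathscr P$ are constant. If \emph{\textbf{H2}} and \emph{\textbf{H3}} hold and $\kappa c\ge\frac14\operatorname{diam}(\bA\cup\bB)^2$, then~\eqref{eq:filter} stabilizes every $\theta\in\mathscr P$, and
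\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac1t\log\mathbf d_t\le-\lambda(\theta)\quad a.s.,
\end{equation}
with equality if $\theta$ is constant and $\rho_0>0$. If \emph{\textbf{H3'}} holds in place of \emph{\textbf{H3}}, then in addition there are $C,c'>0$ such that
\begin{equation}\label{eq:mean}
\EE\,\mathbf d_t\le C|x_0|^{-1}e^{-c't}\qquad\text{for all }\theta\in\mathscr P,\ \rho_0,\ x_0,\ t.
\end{equation}
\end{theorem}

The proof shows that each activation of the control is the last one with probability bounded below, and then estimates the time between activations.

\subsection{Behavior while the control is off}
\begin{lemma}\label{lem:exp}
Under \emph{\textbf{H2}} there are $\delta\in(0,1]$ and $c_1,C>0$ such that, for $z_0>0$ and every stopping time $\tau'\le\tau$,
\begin{equation}\label{eq:up}
\EE^{a_\nb}\big[e^{c_1\tau'-\delta z_{\tau'}};\tau'<\infty\big]\le Ce^{-\delta z_0}.
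\end{equation}
Moreover $\liminf z_t/t\ge c$ holds $\QQ^{a_\nb}$-a.s.\ on $\{\tau=\infty\}$. If \emph{\textbf{H3'}} also holds, the constants can be chosen so that
\begin{equation}\label{eq:down}
\EE^{a_n}e^{c_1\tau}\le Ce^{\delta z_0},\qquad n\ne\nb.
\end{equation}
In particular \emph{\textbf{H3}} then holds.
\end{lemma}
\begin{proof}
Before $\tau$, the process $\xi=z+w(\varphi)$ has $\QQ^{a_\nb}$-drift at least $c$, and $d\langle\xi\rangle\le C_0dt$ for a uniform $C_0$. The strong law for martingales gives the bound on $z_t/t$. Take $\delta=\min\{1,c/C_0\}$ and $c_1=\delta c/2$. Then $e^{c_1t-\delta\xi_t}$, stopped at $\tau$, is a supermartingale. Since $w$ is bounded, \eqref{eq:up} follows. Under \textbf{H3'}, the same argument applied to $e^{c_1t+\delta\xi_t}$ gives~\eqref{eq:down}.
\end{proof}

\subsection{Escape from the control region}
\begin{lemma}\label{lem:escape}
Under the hypotheses of Theorem~\ref{thm:general}, there are $T,q>0$ such that $\PP(z_t>0\ \forall t\ge T)\ge q$ for all $\theta\in\mathscr P$, all $\rho_0$ and all $X_0$ with $z_0\le0$.
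\end{lemma}
\begin{proof}
By~\eqref{eq:up}, there is $z_1>0$ such that $\QQ^{a_\nb}(\tau=\infty)\ge\frac12$ whenever $z_0\ge z_1$. Put
\[
\psi(\rho,X)=\Tr(P_\nb\rho)\min\{1,(z-z_1)_+\},\qquad\Psi_t(\theta,\rho_0,X_0)=\EE\,\psi(\rho_t,X_t).
\]
The Markov property and Lemma~\ref{lem:mix} give $\PP(z_s>0\ \forall s\ge t)\ge\frac12\Psi_t$. The left side is non-decreasing in $t$. Each $\Psi_t$ is continuous, by continuous dependence of the solutions of~\eqref{eq:lin} and~\eqref{eq:filter} on their data. By compactness, it suffices to show that at each $(\theta,\rho_0,X_0)$ some $\Psi_t$ is positive.

Suppose not. Then, for some $\theta$, the closed set
\[
\mathcal Z=\{(t,\rho,X):\Psi_s(\theta(t+\cdot),\rho,X)=0\ \ \forall s\ge0\}
\]
is non-empty. By the Markov property and path continuity, a trajectory $(t,\rho_t,X_t)$ that starts in $\mathcal Z$ stays there almost surely. This holds under $\PP$, hence under every $\QQ^a$.

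\emph{Step 1: fast motions.} Let $(t,\rho,X)\in\mathcal Z$ and let $v:[0,1]\to\R^m$ be continuous. Give $Y$ the drift $\varepsilon^{-1}v((s-t)/\varepsilon)$ for $s\in[t,t+\varepsilon]$. In the time variable $r=(s-t)/\varepsilon$, we have $dY=v\,dr+\sqrt\varepsilon\,dB_r$ for a Wiener process $B$, and the other drift terms carry a factor $\varepsilon$. Let $\varepsilon\to0$. Gronwall's lemma and the closedness of $\mathcal Z$ give $(t,\rho^y,X')\in\mathcal Z$, where
\[
y=\int_0^1v\,dr,\qquad \rho^y=\frac{D_y\rho D_y^*}{\Tr(D_y\rho D_y^*)},\qquad D_y=\exp\Big(\sum_ky_kL_k(t)\Big),
\]
and $X'$ is the endpoint of the solution of $\dot z=\zeta\,h\cdot v$, $\dot\varphi=g_J\cdot v$ started at $X$.

We use two choices of $v$. A small constant $v$ realizes any small $y$, with $X'$ close to $X$. Taking $v=\gamma h$ along the solution, with $\gamma\in\R$, gives $\dot z=\gamma\zeta(z)$. This moves any $z>-3$ to any prescribed value in $(-3,\infty)$.

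\emph{Step 2: a subspace orthogonal to the target.} For $I=(0,\infty)$ or $I=(-3,-1)$, let $V_I(t)$ be the span of the spaces $\ran\rho$ over all $(t,\rho,X)\in\mathcal Z$ with $z\in I$. The first choice gives $D_y\ran\rho\subset V_I(t)$ for these points and for small $y$. Differentiating in $y$ shows that $V_I(t)$ is invariant under the $L_k(t)$, hence under every $D_y^{-1}$.

The second choice now shows that $\ran\rho\subset V_I(t)$ for \emph{every} $(t,\rho,X)\in\mathcal Z$ with $z>-3$. The two spaces $V_I(t)$ are therefore equal; call them $V(t)$. Moving $z$ above $z_1$ and using $\psi=0$ on $\mathcal Z$ gives $P_\nb D_y\rho=0$, hence $P_\nb\rho=0$. Thus $V(t)\perp\mathcal H_\nb$. Since trajectories leave $\{z=-3\}$, some $V(t)$ is non-zero.

\emph{Step 3: invariance.} Fix $t$ with $\dim V(t)$ maximal. For the constant controls $u\in\{0,\bar u\}$, let $S^u_s$, $s\ge t$, solve the equation in~\eqref{eq:S} with $S_t^u=\mathbf I$. For each of the two intervals $I$, choose finitely many points of $\mathcal Z$ whose ranges span $V_I(t)$. Drive all their trajectories by the same $Y$, under $\QQ^0$. For a positive random time, each stays in its own interval, where the control is constant. During this time, \eqref{eq:S} gives $S_s^uV(t)\subset V(s)$ for both values of $u$. By maximality these are equalities. Hence $(S^0_s)^{-1}S^{\bar u}_s$ preserves $V(t)$. It\^o's formula gives
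\[
d\big((S^0_s)^{-1}S^{\bar u}_s\big)=-i\bar u\,(S^0_s)^{-1}H_1(s)S^{\bar u}_s\,ds .
\]
Differentiating at $s=t$, we get $H_1(t)V(t)\subset V(t)$. This contradicts \textbf{H1'}.

If $\theta$ is constant, then $V(t)=V$ does not depend on $t$. Let $\eta\perp V$. For $\xi\in V$, the semimartingale $\eta^*S_s^0\xi$ vanishes for a positive time, so its initial drift $\eta^*K_0\xi$ is zero. Likewise $\eta^*\sigma_s\eta$ vanishes when we start from $(t,\rho,X)\in\mathcal Z$ with $z>0$. Its initial drift is $\sum_k|\rho^{1/2}L_k^*\eta|^2+\sum_j|\rho^{1/2}F_j^*\eta|^2$, so $\eta\perp F_j\ran\rho$. Thus $V$ is also invariant under $K_0$ and the $F_j$, contradicting \textbf{H1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\emph{Stability in probability.} For $z_0>0$, Lemma~\ref{lem:mix} and~\eqref{eq:up} give
\[
\PP(z_t>z_0/2\ \ \forall t)\ge p_\nb(0)\big(1-Ce^{-\delta z_0/2}\big).
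\]
Also $E(\rho_{t\wedge\tau})^2$ is a non-negative martingale. Doob's inequality completes this part.

\emph{Almost sure rate.} Let $\tau_0=\tau$ and $\tau_{j+1}=\inf\{t\ge\tau_j+T:z_t\le0\}$. By Lemma~\ref{lem:escape}, the strong Markov property and the shift invariance of $\mathscr P$,
\begin{equation}\label{eq:geom}
\PP(\tau_{j+1}<\infty\mid\mathcal F_{\tau_j})\le1-q\quad\text{on }\{\tau_j<\infty\}.
\end{equation}
Hence $\tau_*=\sup(\{0\}\cup\{t:z_t\le0\})$ is almost surely finite.

Fix an integer $t_0$ and apply Lemma~\ref{lem:mix} from time $t_0$ on the event $\{\tau_*<t_0\}$. By \textbf{H3}, only the term $n=\nb$ of the mixture charges this event. On it, we therefore have $p_\nb(t_0)>0$, and every $\QQ^{a_\nb}$-almost sure property holds. In particular $\liminf z_t/t\ge c$, so $|x_t|$ has exponent at most $-\kappa c\le-\lambda(\theta)$. With $B=Y-\int a_\nb dt$,
\[
\frac{p_n(t)}{p_\nb(t)}=\frac{p_n(t_0)}{p_\nb(t_0)}\exp\Big(\int_{t_0}^t(a_n-a_\nb)\cdot dB-\frac12\int_{t_0}^t|a_n-a_\nb|^2ds\Big),
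\]
and the stochastic integral is $o(t)$. Since $\bA\cap\bB=\emptyset$, we have $\lambda(\theta)>0$, and~\eqref{eq:rate} follows. If $\rho_0>0$, all $p_n(t_0)$ are positive, which gives equality for constant $\theta$.

\emph{Convergence in mean.} Assume \textbf{H3'}. Lemmas~\ref{lem:mix} and~\ref{lem:exp}, and the boundedness of the coefficients of $z$, give
\begin{equation}\label{eq:two}
\EE[e^{c_1\tau};\tau<\infty]\le Ce^{\delta z_0},\qquad\EE\,e^{\delta z_t}\le e^{\delta z_0+Ct}.
\end{equation}
Thus $\Delta_j=\tau_{j+1}-\tau_j$ satisfies $\EE[e^{c_1\Delta_j};\Delta_j<\infty\mid\mathcal F_{\tau_j}]\le C$. By~\eqref{eq:geom} and H\"older's inequality, for a large fixed $k$ and $c_2=c_1/k$,
\[
\EE[e^{c_2\Delta_j};\Delta_j<\infty\mid\mathcal F_{\tau_j}]\le C^{1/k}(1-q)^{1-1/k}<1 .
\]
Since $\tau_*$ exceeds the last finite $\tau_j$ by at most $T$, summing a geometric series gives $\EE\,e^{c_2\tau_*}\le Ce^{\delta z_0}$.

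Let $\varepsilon\in(0,1)$ and $G=\{z>0\text{ on }[\varepsilon t,t]\}$. Then $\PP(G^c)\le Ce^{\delta z_0-c_2\varepsilon t}$. On $G$,
\[
E(\rho_t)^2+|x_t|\le2\sum_{n\ne\nb}p_n(t)+p_\nb(t)e^{-\delta z_t}.
\]
Apply~\eqref{eq:mix} from time $\varepsilon t$. Use~\eqref{eq:down} for $n\neq\nb$ and~\eqref{eq:up} for $n=\nb$ to get
\[
\EE[E(\rho_t)^2+|x_t|;G]\le Ce^{-c_1(1-\varepsilon)t}\,\EE\,e^{\delta z_{\varepsilon t}}.
\]
For small $\varepsilon$, \eqref{eq:two} now gives $\EE[E(\rho_t)^2+|x_t|]\le Ce^{\delta z_0-c_3t}$ with $c_3>0$. Jensen's inequality and $\delta\le\kappa$ yield~\eqref{eq:mean}.\hfill$\square$

\section{Stabilization by filters of minimal order}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\Theta$ be a compact set of constant models satisfying \emph{\textbf{H1}}.
\begin{enumerate}
\item[\emph{(i)}] Some filter stabilizes $\Theta$ if and only if $\bA\cap\bB=\emptyset$. In that case a filter of order two strongly stabilizes $\Theta$.
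\item[\emph{(ii)}] If a filter of order one stabilizes $\Theta$, then $(\conv\bA)\cap\bB=\emptyset$. The converse holds when $m\ge2$.
\item[\emph{(iii)}] Some filter of order one strongly stabilizes $\Theta$ if and only if $\conv\bA\cap\conv\bB=\emptyset$.
\end{enumerate}
In each existence statement the filter can be chosen with $0\le u\le\bar u$, for any given $\bar u>0$, and satisfying~\eqref{eq:rate}. In \emph{(i)} and \emph{(iii)} it also satisfies~\eqref{eq:mean}.
\end{theorem}

For $m=1$, the converse in (ii) applies if the controller may generate an independent Wiener process. This amounts to adding a channel with $L_2=0$.

\begin{theorem}\label{thm:time}
Let $\Theta$ be compact and satisfy \emph{\textbf{H1'}}. Suppose that $\conv\bA\cap\conv\bB_n=\emptyset$ for each $n\ne\nb$. Then one filter of order two strongly stabilizes every uniformly continuous path in $\Theta$. If $m\ge2$, one filter of order one stabilizes all these paths. If $\conv\bA\cap\conv\bB=\emptyset$, then for any $m$ one filter of order one strongly stabilizes them.
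\end{theorem}

\begin{corollary}\label{cor:box}
In the normalization of~\cite{LA}, let the $L_k$ be known, and let the gains $(\sqrt{\eta_k\gamma_k})_{k\in[m]}$ of the models in $\Theta$ fill a product of compact intervals $I_k\subset(0,\infty)$. Assume \emph{\textbf{H1}}. Some filter stabilizes $\Theta$ if and only if
\[
\forall n\ne\nb\ \ \exists k\in[m]:\qquad(\mathrm{Re}\,l_{k,n})I_k\cap(\mathrm{Re}\,l_{k,\nb})I_k=\emptyset .
\]
In that case order two suffices for strong stabilization, and order one suffices for stabilization if $m\ge2$.
\end{corollary}
\begin{proof}
The sets $\bA$ and $\bB_n$ are boxes, and the condition says that $\bA\cap\bB_n=\emptyset$ for all $n\ne\nb$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Construction of the filters}\label{sec:constr}
The first three constructions use compact convex sets $B_1,\dots,B_p$, each disjoint from $\conv\bA$, such that every signal path $a_n(\cdot)$ with $n\ne\nb$ stays in one $B_i$. By strict separation, there are unit vectors $h_i$, numbers $\beta_i$ and $\varepsilon\in(0,1]$ with
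\begin{equation}\label{eq:sep}
\beta_i+h_i\cdot a\ge\varepsilon\quad(a\in\bA),\qquad\beta_i+h_i\cdot b\le-\varepsilon\quad(b\in B_i).
\end{equation}

\subsubsection*{(a) A scalar filter for $p=1$}
Take $(\beta,h)=(\beta_1,h_1)$. Then \textbf{H2} and \textbf{H3'} hold with $w=0$.

\subsubsection*{(b) A scalar filter for $m\ge2$}
The score applies the tests~\eqref{eq:sep} in turn, on intervals of geometrically growing length. The set
\[
U=\{(\beta,h):|h|=1,\ \beta+h\cdot a>0\ \ \forall a\in\bA\}
\]
is the region above the graph of a continuous function on the unit sphere. It is open in the cylinder $\{|h|=1\}$, and it is connected because $m\ge2$. Choose a smooth $p$-periodic curve $\Upsilon:\R\to U$ with $\Upsilon(i)=(\beta_i,h_i)$. Let $C_0$ bound $|\beta+h\cdot b|$ on this curve for $b\in\bigcup_iB_i$. Put $R=2(C_0+\varepsilon)/\varepsilon$ and $y_j=R^j$. Let $\vartheta$ be a smooth function with bounded derivative such that $\vartheta=j$ on $[y_j+1,y_{j+1}]$ for all $j\ge1$. Define
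\[
(\beta,h)(z)=\Upsilon(\vartheta(z)).
\]
The curve is compact, so \textbf{H2} holds with $w=0$.

To check \textbf{H3}, fix $i$ and let $\mu(z)=\max_{b\in B_i}(\beta(z)+h(z)\cdot b)$. For $j\equiv i$ modulo $p$,
\[
\int_0^{y_{j+1}}\mu\le C_0(y_j+1)-\varepsilon(y_{j+1}-y_j-1)\le0 .
\]
Since $\mu$ is bounded, $\Sigma(z)=\int_0^z\exp(-2\int_0^y\mu)\,dy$ tends to infinity with $z$. It satisfies $\Sigma'>0$ and $\frac12\Sigma''+\mu\Sigma'=0$. For any signal path in $B_i$, the process $\Sigma(z_{t\wedge\tau})$ started from $z_0>0$ is thus a non-negative continuous supermartingale. It converges, so $z_{t\wedge\tau}$ is almost surely bounded. Its quadratic variation $\int_0^\tau\Sigma'(z_t)^2dt$ is also finite. Hence $\tau<\infty$.

\medskip
The two planar filters have $h=(1,0,\dots,0)$ and $\beta=R\chi(\varphi)$. It suffices to find uniformly bounded correctors, with uniformly bounded derivatives, for which $\chi+\mathscr L_aw$ is uniformly positive for target signals and uniformly negative for the other signals. For large $R$, the correctors $Rw$ then satisfy \textbf{H2} and \textbf{H3'}.

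\subsubsection*{(c) A planar filter for any $p$}
Here $\varphi$ turns steadily around a circle under a target signal, and is held up under any other signal. Let $J$ be a circle of length $\ell=(p+1)(\ell_0+1)$, made of arcs $J_0,\dots,J_p$ of length $\ell_0$ separated by unit gaps. Put $(f_J,g_J)=(1,0)$ on $J_0$ and $(f_J,g_J)=(\beta_i,h_i)$ on $J_i$. Interpolate by smooth convex combinations on the gaps. Then $f_J+g_J\cdot a\ge\varepsilon$ on $J$ for $a\in\bA$.

For large $\ell_0$, there are smooth $v_i\ge0$ supported in $J_i$ with $\int v_i=\ell$ and $v_i'\le\varepsilon/2$. Indeed, this slope bound allows an integral of order $\varepsilon\ell_0^2$. Let $\chi=v_0-\varepsilon/2$. The functions $1-v_0$ and $v_i-v_0$ have zero integral, so they are derivatives of correctors. They give
\begin{align*}
w'=1-v_0:&\quad\chi+\mathscr L_aw=f_J+g_J\cdot a-\tfrac\varepsilon2\ge\tfrac\varepsilon2&&(a\in\bA),\\
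w'=v_i-v_0:&\quad\chi+\mathscr L_bw=(\beta_i+h_i\cdot b)v_i+\tfrac12v_i'-\tfrac\varepsilon2\le-\tfrac\varepsilon4&&(b\in B_i).
\end{align*}

\subsubsection*{(d) A planar filter without convexity}
Now the signals are constant, and we assume only $\bA\cap\bB=\emptyset$. The variable $\varphi$ estimates the signal by moving along a curve that passes near all its possible values.

Let $0<8r<\operatorname{dist}(\bA,\bB)$. Choose a smooth unit-speed curve $\Gamma:J=[-1,\ell+1]\to\R^m$ such that, for all $a\in\bA\cup\bB$,
\begin{itemize}
\item $\Gamma([0,\ell])$ passes within distance $r$ of $a$;
\item $\Gamma'\cdot(a-\Gamma)\ge1$ on $[-1,0]$ and $\Gamma'\cdot(a-\Gamma)\le-1$ on $[\ell,\ell+1]$;
\item $|\Gamma-a|\ge4r$ on these two end intervals.
\end{itemize}
For $m=1$ a long segment will do. For $m\ge2$, take a curve through a finite $r$-net which arrives from far away along a ray and leaves along a ray. Let $\chi=\chi_0\circ\Gamma$, where $\chi_0:\R^m\to[-1,1]$ is smooth, equals $1$ within distance $3r$ of $\bA$, equals $-1$ within distance $3r$ of $\bB$, and vanishes at distance at least $4r$ from $\bA\cup\bB$.

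Let $\zeta_J:J\to[0,1]$ be smooth, equal to $1$ on $[0,\ell]$ and to $0$ near the endpoints. For $\nu>0$, set
\[
d\varphi=\nu\,\zeta_J(\varphi)\,\Gamma'(\varphi)\cdot\big(dY-\Gamma(\varphi)dt\big)-\nu\,(1-\zeta_J(\varphi))\operatorname{sign}(\varphi)\,dt .
\]
Fix $a\in\bA\cup\bB$. Let $\varsigma=1$ if $a\in\bA$ and $\varsigma=-1$ if $a\in\bB$. With $\varpi=\exp(-|\Gamma-a|^2/\nu)$, we have
\[
\mathscr L_aw=\frac{\nu^2}{2\varpi}(\varpi w')'\qquad\text{on }[0,\ell].
\]
Hence the problem $\chi+\mathscr L_aw=c_a$ on $[0,\ell]$, with $w(0)=0$, $w'(0)=\varsigma/\nu$ and $w'(\ell)=-\varsigma/\nu$, is solved by two integrations when
\[
c_a=\frac{\int_0^\ell\chi\varpi-\frac12\nu\varsigma\big(\varpi(0)+\varpi(\ell)\big)}{\int_0^\ell\varpi}.
\]
We have $|\Gamma-a|\le2r$ on a subinterval of $[0,\ell]$ of length $r$, and $\chi=\varsigma$ wherever $|\Gamma-a|\le3r$. Therefore
\[
|c_a-\varsigma|\le\frac{(2\ell+\nu)e^{-9r^2/\nu}}{re^{-4r^2/\nu}}\le\frac12
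\]
for a small $\nu$ that does not depend on $a$.

Extend $w$ affinely to $J$ as a $\mathcal C^1$ function. On the end intervals $\chi=0$, and the drift of $\varphi$ points inward with size at least $\nu$. So $\varsigma\mathscr L_aw\ge1$ there, and $\varsigma(\chi+\mathscr L_aw)\ge\frac12$ on all of $J$. By compactness of $\bA\cup\bB$, the bounds on $w$ and $w'$ are uniform.

\begin{proof}[Proof of Theorem~\ref{thm:time} and of sufficiency in Theorem~\ref{thm:main}]
For Theorem~\ref{thm:main}, apply Theorem~\ref{thm:general} to the constant paths. For (i), use (d). For (ii), cover $\bB$ by finitely many closed balls disjoint from $\conv\bA$ and use (b). For (iii), use (a) with $B_1=\conv\bB$.

For Theorem~\ref{thm:time}, use (c) or (b) with the sets $\conv\bB_n$, or (a) with $\conv\bB$. These filters depend only on $\Theta$. Given a uniformly continuous path, take for $\mathscr P$ the closure of its shifts, which is compact by the Arzel\`a--Ascoli theorem.
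\end{proof}

\subsection{Necessary conditions}
A general filter need not switch the control off near its equilibrium. The next lemma handles this, and holds for any bounded causal control.

\begin{lemma}\label{lem:nec}
Let $\theta$ be constant and $\rho_0=\mathbf I/N$. Suppose that $E(\rho_t)\to0$ exponentially, $\PP$-a.s. Then $\PP\ll\QQ^{a_\nb}$, and $\int_0^\infty|u_t|dt=\infty$ holds $\QQ^{a_n}$-a.s.\ for each $n\ne\nb$.
\end{lemma}
\begin{proof}
Put $b_t=\sum_np_n(t)a_n-a_\nb$, so that $|b_t|\le CE(\rho_t)^2$. On $\mathcal F_t$,
\[
\log\frac{d\PP}{d\QQ^{a_\nb}}=\int_0^tb\cdot dW+\frac12\int_0^t|b|^2ds .
\]
This has a finite limit $\PP$-a.s. The singular part of $\PP$ is carried by the event where the density tends to infinity, so $\PP\ll\QQ^{a_\nb}$.

Now work under $\QQ^{a_n}$, and suppose that $\int_0^\infty|u|<\infty$ with positive probability. Choose $t_1$ so that $\|H_1\|\int_{t_1}^\infty|u|\le\frac14$ with positive probability. By L\'evy's zero--one law, there are $t_0\ge t_1$ and a non-null event $G\in\mathcal F_{t_0}$ on which this inequality has conditional probability at least $\frac34$.

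Let $\sigma'$ solve~\eqref{eq:lin} for $t\geq t_0$, with the same $u$ and with $\sigma'_{t_0}=\Lambda^{a_n}_{t_0}P_n/\Tr P_n$. Define $\pi_n'$ and $Z_n'$ from $\sigma'$ as in Lemma~\ref{lem:mix}. Both start at $1$, and $Z_n'$ is a non-negative martingale. So $\sup Z_n'\le4$ with conditional probability at least $\frac34$. By~\eqref{eq:pi}, on $G$ we have, with conditional probability at least $\frac12$,
\[
\sqrt{\pi_n'(t)}\ge1-2\|H_1\|\int_{t_0}^\infty|u|\ge\frac12\qquad\forall t\ge t_0 .
\]
Since $\sigma_{t_0}>0$, positivity of the flow gives $\sigma_t\ge\xi\sigma_t'$ for some $\mathcal F_{t_0}$-measurable $\xi>0$. Thus $\EE\,p_n(t)=\EE^{a_n}\pi_n(t)\ge\frac18\EE^{a_n}[\xi;G]>0$ for all $t\ge t_0$. This contradicts $p_n(t)\to0$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Take a filter that stabilizes $\Theta$, and fix $x_0\in\mathcal X$. The process $x$ is a functional of $Y$ that does not depend on $\theta$. Lemma~\ref{lem:nec} gives
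\begin{equation}\label{eq:dich}
\begin{split}
\QQ^a(x_t\to0\text{ exponentially})&>0\qquad(a\in\bA),\\
\QQ^b\Big(\int_0^\infty|u(x_t)|dt<\infty\Big)&=0\qquad(b\in\bB).
\end{split}
\end{equation}

(i) We have $|u(x)|\le C|x|^\alpha$ for some $\alpha>0$. So~\eqref{eq:dich} implies $\bA\cap\bB=\emptyset$.

(ii) Let the order be one. Changing the sign of $x$ if needed, assume $x_0>0$. Then $z=-\log x$ solves
\[
dz=\beta(z)dt+h(z)\cdot dY,\qquad\beta=-\frac{f(x)}x+\frac{|g(x)|^2}{2x^2},\quad h=-\frac{g(x)}x .
\]
Since $f$ and $g$ are Lipschitz and vanish at $0$, the functions $\beta$ and $h$ are bounded and Lipschitz in $z$. Here $h$ may vanish. Apply Lemma~\ref{lem:convex} with $k(z)=\min\{1,e^{-\alpha z}\}$, noting that $|u|\le Ck$. By~\eqref{eq:dich}, the convex set $\mathcal T$ of that lemma contains $\bA$ and misses $\bB$.

(iii) Suppose that this scalar filter strongly stabilizes $\Theta$. Write $\QQ^b_y$ for the law with $z_0=y$. By~\eqref{eq:dich} and Lemma~\ref{lem:speed}, it suffices to find, for each $b\in\bB$, a time $T>0$ such that
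\begin{equation}\label{eq:back}
\QQ^b_y(z_T\ge y)\le\tfrac14\qquad\text{for all large }y .
\end{equation}
Fix a model with $b=a_n$ for some $n\ne\nb$, and let $c$ be its rate of convergence in mean. Put $\Pi=\sum_{j:a_j=b}P_j$ and $p(t)=\Tr(\Pi\rho_t)$. By (i), $\Pi P_\nb=0$, so $p(t)\le E(\rho_t)$.

First run the filter with the control disconnected, and mark the resulting quantities with $\circ$. If $p(0)\ge\frac12$, Lemma~\ref{lem:mix} gives
\[
\frac{1-p^\circ(T)}{p^\circ(T)}\le\max_{j:a_j\ne b}\frac{\Lambda^{a_j}_T}{\Lambda^b_T}.
\]
The right side tends to $0$ under $\QQ^b$. Fix $T>(\log50)/c$ so large that $\QQ^b(p^\circ(T)>\frac34)\ge\frac78$ whenever $p(0)\ge\frac12$.

Suppose that $\QQ^b_y(z_T\ge y)>\frac14$ for arbitrarily large $y$. For such $y$, consider initial conditions in $\mathcal D=\{p\ge\frac12,\ z\ge y\}$. Scalar solutions preserve order, so $\QQ^b(z_T\ge y)>\frac14$ for all of them. Let $\phi(\sigma)=(\Tr(\Pi\sigma)-\frac12\Tr\,\sigma)_+$. Since $\PP^\circ\ge\frac12\QQ^b$,
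\[
\EE^0[\phi(\sigma_T^\circ);z_T\ge y]\ge\tfrac14\,\PP^\circ\big(p^\circ(T)>\tfrac34,\ z_T\ge y\big)\ge\tfrac14\cdot\tfrac12\big(\tfrac14-\tfrac18\big)=\tfrac1{64}.
\]
Gronwall's lemma applied to~\eqref{eq:lin} gives
\[
\EE^0\|\sigma_T-\sigma_T^\circ\|^2\le C\int_0^T\EE^0\big[u_t^2\|\sigma_t^\circ\|^2\big]dt\le C\Big(\int_0^T\EE^0u_t^4\,dt\Big)^{1/2}.
\]
This tends to $0$ as $y\to\infty$, uniformly on $\mathcal D$, because $z$ has bounded coefficients and $|u|\le Ck(z)$. The function $\phi$ is Lipschitz. We can therefore fix $y$ so large that $e^{-y}\le x_0$ and, in closed loop,
\[
\EE\big[(p(T)-\tfrac12)_+;z_T\ge y\big]\ge\tfrac1{100}
\]
from every point of $\mathcal D$. From every such point, the closed loop is in $\mathcal D$ at time $T$ with probability at least $\frac1{50}$.

The set $\mathcal X$ contains $(0,x_0]$, since trajectories are continuous and tend to $0$. Start from $\rho_0=\Pi/\Tr\,\Pi$ and $z_0=y$. The Markov property gives $\EE\,\mathbf d_{jT}\ge\frac12\,50^{-j}$ for all $j$. This contradicts $cT>\log50$ and proves~\eqref{eq:back}.
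\end{proof}

\section{Examples}\label{sec:ex}
Consider the three-qubit system of~\cite[Section 5]{LA}, in the normalization used there. With the Pauli matrices $\sigma_x,\sigma_y,\sigma_z$,
\begin{gather*}
L_1=\sigma_z\otimes\mathbf I\otimes\sigma_z+2\sigma_z\otimes\sigma_z\otimes\mathbf I,\qquad L_2=\sigma_x\otimes\sigma_x\otimes\sigma_x,\\
H_1=(\mathbf I\otimes\mathbf I+\sigma_z\otimes\sigma_x+\sigma_z\otimes\sigma_y)\otimes\sigma_x .
\end{gather*}
The eight GHZ states have the eigenvalue pairs $\{\pm1,\pm3\}\times\{\pm1\}$, and the target has $(3,1)$. The three terms of $H_1$ flip the signs of the three Pauli products in $L_1,L_2$ according to the patterns $(1,0,0)$, $(1,1,1)$ and $(1,1,0)$. These generate $(\mathbb Z/2\mathbb Z)^3$, so \textbf{H1'} holds.

By Corollary~\ref{cor:box}, robust stabilization is possible exactly when $\max I_1<3\min I_1$, and a scalar filter then suffices. Thus $\eta_1\gamma_1$ may be uncertain by any factor below $9$, and $\eta_2\gamma_2$ by any finite factor. The simplified filter of~\cite{LA} has order seven.

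For an explicit filter, let $\hat g_1,\hat g_2>0$ be estimates of the two gains. Use construction (a), with $\beta\,dt+h\cdot dY$ a positive multiple of
\[
\frac{dY_1}{2\hat g_1}+\frac{dY_2}{2\hat g_2}-3\,dt .
\]
If the true gains are $t_k\hat g_k$, the drift of this expression in the target is $3t_1+t_2-3$. In the other states it is at most $\max\{t_1+t_2,\,3t_1-t_2\}-3$. So this filter is strongly stabilizing for any compact set of $(t_1,t_2)$ in $(\frac34,\frac54)^2$. For the values $\eta_1\gamma_1=0.55$ and $\eta_2\gamma_2=0.4$ of~\cite{LA}, its sample Lyapunov exponent is at most $-1.6$. The bound reported there is $-0.1876$.

As a second example, take a spin with $L_1=J_z$, $H_1=J_y$ and a known gain. By Theorem~\ref{thm:main}, the least order of a strongly stabilizing filter is one for the two extreme eigenstates of $J_z$, and exactly two for every other eigenstate.

\section{Conclusion}\label{sec:conc}
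For QND models with constant parameters in a compact set, whenever some Lipschitz filter stabilizes the target robustly, a filter with two real variables does so, with exponential convergence in mean. The convex geometry of the signals decides when one variable is enough. One case remains open: sufficiency in Theorem~\ref{thm:main}(ii) for a single channel without auxiliary noise. The constants in~\eqref{eq:mean} come from a compactness argument, so we have no explicit bound on the transient. It would be useful to quantify how much the transient lengthens as the order is reduced.

\appendix
\section{Convexity properties of scalar diffusions}
Let $\beta:\R\to\R$ and $h:\R\to\R^m$ be bounded and Lipschitz. Under $\QQ^a_y$, the process $z$ starts at $y$ and solves
\[
dz=(\beta+h\cdot a)(z)\,dt+h(z)\cdot dB
\]
for a Wiener process $B$. Let $T_y$ be the hitting time of $y$. We use scale functions, speed measures and the comparison theorem as in~\cite[Chapter 5]{KS}, together with two elementary facts.
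\begin{itemize}
\item[(D1)] Suppose $h(y)=0$. If $\beta(y)\le0$, then $(-\infty,y]$ is invariant. If $\beta(y)\ge0$, then $[y,\infty)$ is invariant.
\item[(D2)] If $\beta>0$ at every zero of $h$ in $[y,y']$, then $\QQ^a_y(T_{y'}<\infty)>0$ for all $a$.
\end{itemize}
For (D1), subtract $\beta(y)$ from the drift and compare with the constant solution $y$. For (D2), Girsanov's theorem allows us to add $R|h|^2$ to the drift. For large $R$, the new drift is positive on a neighborhood of $[y,y']$.

\begin{lemma}\label{lem:convex}
Let $y_0\in\R$, and let $k>0$ be bounded and continuous. Put $I=\int_0^\infty k(z_t)dt$. Then $\mathcal T=\{a\in\R^m:\QQ^a_{y_0}(z_t\to\infty,\ I<\infty)>0\}$ is convex.
\end{lemma}
\begin{proof}
Let $a$ be a convex combination of $a',a''\in\mathcal T$. By (D1), $\beta>0$ at the zeros of $h$ in $[y_0,\infty)$. By (D2) and the strong Markov property, membership in $\mathcal T$ is then equivalent to the following: from some point above $y_0$, with positive probability, $z$ stays above $y_0$, tends to infinity and has $I<\infty$. So we may change the data below $y_0$.

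Take $(\beta,h)=(1,0)$ on $(-\infty,y_0-1]$, with affine interpolation on $[y_0-1,y_0]$. Now $\beta>0$ at all zeros of $h$. Put $y_*=y_0-2$, and take $k$ continuous, zero on $(-\infty,y_*]$ and positive elsewhere. By (D2), there are $R,q>0$ such that $\{z_t\to\infty,\ I<R\}$ has probability greater than $q$ from $y_*$, for both $a'$ and $a''$.

Add an independent Brownian term of variance $\varepsilon t$ to the equation, and call the solution $z^\varepsilon$. It reaches every level above its starting point almost surely. As $\varepsilon\to0$, it converges to $z$ locally uniformly in probability. Fix $y>y_*$, and let $I^\varepsilon_y$ be the integral of $k(z^\varepsilon)$ up to the time $T^\varepsilon_y$ at which $z^\varepsilon$ hits $y$. Along locally uniformly convergent sequences of paths,
\begin{equation}\label{eq:hit}
T_y\le\liminf T^\varepsilon_y\le\limsup T_y^\varepsilon\le T_{y+1}.
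\end{equation}
So for small $\varepsilon$, and for both $a'$ and $a''$, the event $\{I_y^\varepsilon<R\}$ has probability at least $q$ from $y_*$. The same bound holds from every point below $y$. For points above $y_*$ this follows from the strong Markov property, and for points below $y_*$ from the vanishing of $k$. Restarting each time the integral has grown by $R$ gives $\EE_{y_*}I^\varepsilon_y\le R/q$ for $a'$ and $a''$.

With $D=|h|^2+\varepsilon$, solving $\frac12Dw''+(\beta+h\cdot a)w'=-k$ gives
\[
\EE^a_{y_*}I^\varepsilon_y=\int_{y_*}^y\int_{y_*}^{r}\frac{2k(s)}{D(s)}\exp\Big(-\int_s^r\frac{2(\beta+h\cdot a)}D\Big)ds\,dr .
\]
This is convex in $a$, so it is at most $R/q$. Let $\varepsilon\to0$, using~\eqref{eq:hit} and Fatou's lemma, and then let $y\to\infty$. We obtain $\EE^a_{y_*}I\le R/q$.

After time $1$, the process $z$ stays in $[y_0-1,\infty)$. Its coefficients are bounded. Hence each visit to a fixed compact subset of this half-line adds a fixed positive amount to $I$ within unit time, with probability bounded below. By the conditional Borel--Cantelli lemma, $I<\infty$ forces $z_t\to\infty$. The process passes through $y_0$, so $a\in\mathcal T$.
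\end{proof}

\begin{lemma}\label{lem:speed}
Let $\bA,\bB\subset\R^m$ be non-empty and $y_0\in\R$. Suppose that $\QQ^a_{y_0}(z_t\to\infty)>0$ for all $a\in\bA$, and that each $b\in\bB$ satisfies~\eqref{eq:back} for some $T>0$. Then $\conv\bA\cap\conv\bB=\emptyset$.
\end{lemma}
\begin{proof}
At a zero $y\ge y_0$ of $h$, (D1) gives first $\beta(y)>0$ and then $\QQ^b_y(z_T\ge y)=1$. So $h$ has no zero on some half-line $[y_1,\infty)$. Define
\begin{gather*}
\Phi_a(y)=\int_{y_1}^y\frac{2(\beta+h\cdot a)}{|h|^2},\\
\mathfrak s(a)=\int_{y_1}^\infty e^{-\Phi_a},\qquad\mathfrak m(a)=\int_{y_1}^\infty\frac{e^{\Phi_a}}{|h|^2}.
\end{gather*}
Both $\mathfrak s$ and $\mathfrak m$ are convex in $a$. They cannot both be finite, since $\sqrt{\mathfrak s\,\mathfrak m}\ge\int_{y_1}^\infty|h|^{-1}=\infty$. The scale function criterion for transience gives $\mathfrak s<\infty$ on $\bA$. It remains to prove that $\mathfrak m(b)<\infty$ for $b\in\bB$.

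Change the coefficients below $y_1$ so that the diffusion is non-degenerate, with constant diffusion coefficient and drift $1$ near $-\infty$. Its speed measure $\mu$ is finite on left half-lines. Let $q(y)$ be the probability that the new process, started at $y$, satisfies $z_T\ge y$. The probability of reaching $y_1$ by time $T$ tends to zero as $y\to\infty$. So~\eqref{eq:back} gives $q\le\frac13$ on some $[y_2,\infty)$.

A regular scalar diffusion is symmetric with respect to its speed measure~\cite[Section 4.11]{IM}. That is, the measure $\Xi(dy,dy')=\mu(dy)\QQ^b_y(z_T\in dy')$ is symmetric. For $R>y_2$,
\[
\int_{-\infty}^R(1-q)\,d\mu=\Xi(y'<y\le R)=\Xi(y<y'\le R)\le\int_{-\infty}^Rq\,d\mu .
\]
Hence $\frac13\mu([y_2,R])\le\mu((-\infty,y_2])$ for all $R$, which gives $\mathfrak m(b)<\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AMR} N.~H. Amini, P.~Mason, and I.~Ramadan. Feedback stabilization via a quantum projection filter. arXiv:2405.07379.
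\bibitem{BG} A.~Barchielli and M.~Gregoratti. \emph{Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}. Springer, 2009.
\bibitem{Bel} V.~P. Belavkin. Quantum stochastic calculus and quantum nonlinear filtering. \emph{J. Multivariate Anal.}, 42:171--201, 1992.
\bibitem{BP} T.~Benoist and C.~Pellegrini. Large time behavior and convergence rate for quantum filters under standard non demolition conditions. \emph{Comm. Math. Phys.}, 331:703--723, 2014.
\bibitem{CSR} G.~Cardona, A.~Sarlette, and P.~Rouchon. Exponential stabilization of quantum systems under continuous non-demolition measurements. \emph{Automatica}, 112:108719, 2020.
\bibitem{FT} L.~Franceschetti and F.~Ticozzi. Quantum feedback cooling without state filtering. arXiv:2603.06370.
\bibitem{Hwang} C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. \emph{Ann. Probab.}, 8:1177--1182, 1980.
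\bibitem{IM} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, 1965.
\bibitem{KS} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.
\bibitem{LA} W.~Liang and N.~H. Amini. Model robustness for feedback stabilization of open quantum systems. arXiv:2205.01961.
\bibitem{LAM19} W.~Liang, N.~H. Amini, and P.~Mason. On exponential stabilization of $N$-level quantum angular momentum systems. \emph{SIAM J. Control Optim.}, 57:3939--3960, 2019.
\bibitem{LAM21} W.~Liang, N.~H. Amini, and P.~Mason. Robust feedback stabilization of $N$-level quantum spin systems. \emph{SIAM J. Control Optim.}, 59:669--692, 2021.
\bibitem{LD} W.~Liang and D.~Dong. Stabilization of time-varying perturbed quantum systems via reduced filters. arXiv:2511.07949.
\bibitem{LOT} W.~Liang, K.~Ohki, and F.~Ticozzi. Exploring the robustness of stabilizing controls for stochastic quantum evolutions. arXiv:2311.04428.
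\bibitem{Rev} W.~Liang, J.~Zhang, G.~Guo, and D.~Dong. Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial. arXiv:2609.06111.
\bibitem{MvH} M.~Mirrahimi and R.~van Handel. Stabilizing feedback controls for quantum systems. \emph{SIAM J. Control Optim.}, 46:445--467, 2007.
\bibitem{Page} E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41:100--115, 1954.
\bibitem{TV} F.~Ticozzi and L.~Viola. Analysis and synthesis of attractive quantum Markovian dynamics. \emph{Automatica}, 45:2002--2009, 2009.
\bibitem{vHSM} R.~van Handel, J.~K. Stockton, and H.~Mabuchi. Feedback control of quantum state reduction. \emph{IEEE Trans. Automat. Control}, 50:768--780, 2005.
\end{thebibliography}

\end{document}
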